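# A General Gaussian Counter-example for the Chain Graph Markov Property

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For each $n$ we write down one rational symmetric $n\times n$ matrix with the following property. For every chain graph on $n$ vertices, the Gaussian distribution that takes its parameters from this matrix has exactly the conditional independencies given by the global Markov property. The off-diagonal entries all equal $-1$, and the diagonal entries have $O(n^4\log n)$ digits. Faithful Gaussian distributions can therefore be constructed in deterministic polynomial time, which appears to be new even for directed acyclic graphs. The proof rests on a result about the irreducible factors of symmetric determinants. We also show that any such matrix needs at least $(n-2)^{1/3}$ different entries, whereas two suffice for undirected graphs.

*Key words:* chain graphs, conditional independence, derandomization, faithfulness, Gaussian graphical models, polynomial identity testing.

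## Introduction

This paper starts from a problem in the discussion of Frydenberg (1990). He conjectured that his global Markov property for chain graphs cannot be strengthened, and asked for the construction of a general counter-example, with Bernoulli or Gaussian variables, to the independencies that it omits. The examples in his section 5, which settle Markov equivalence, are completely explicit: they put the factor $\exp(x_ux_v)$ on each edge of a path.

The conjecture is now known in a strong form. Call a distribution *faithful* to a graph if it has the independencies of the global Markov property and no others. Studený & Bouckaert (1998) proved that every chain graph has a faithful discrete distribution. Peña (2009, 2011) proved that almost all parameter values give one, for prescribed discrete state spaces and in the Gaussian case. For directed acyclic graphs this goes back to Spirtes, Glymour & Scheines (1993) and Meek (1995).

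The Gaussian results do not say which parameter values to take. They show that each of exponentially many polynomials is non-zero, and leave us to find a point where none of them vanishes. Rapidly increasing integers will do, but they have exponentially many digits. Random integers with $O(n)$ digits will do with high probability (Schwartz, 1980), but checking a proposed point is coNP-complete, as we note in section 5.

For undirected graphs there is no difficulty, since one weight on all edges and one value on the diagonal suffice (Lněnička & Matúš, 2007). Once there are arrows, conditioning on a common response produces terms of the opposite sign, and these can cancel the others exactly. We know of no earlier deterministic polynomial-time construction that covers all directed acyclic graphs. Chickering, Heckerman & Meek (2004) constructed faithful discrete distributions for the particular graphs in their hardness reduction.

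We give such a construction for all chain graphs. Number the vertices $1,\dots,n$. Put the factor $\exp(x_ux_v)$ on every edge and the factor $\exp\{-\frac12(n+1/q(v))x_v^2\}$ on vertex $v$, and normalize within each chain component. Here $q$ is an explicit cubic polynomial that depends only on $n$. The resulting distribution is faithful, whatever the graph.

Substituting the values of a rational function of low degree for the variables is a device from polynomial identity testing. It is due to van Melkebeek & Morgan (2022), and is closely related to the generator of Shpilka & Volkovich (2015). Minahan & Volkovich (2018) showed that a bounded number of parameters suffices for read-once formulas. Our polynomials are determinants, and even when each variable has a coefficient matrix of rank one, the general test sets of Gurjar & Thierauf (2020) have quasi-polynomial size. The new step is to use symmetry. If a conditional covariance vanished, a determinant would have to factorize, and this can be excluded by looking at three vertices at a time.

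Section 1 describes the distributions, and section 2 relates their conditional covariances to the moral graph. Section 3 contains the algebraic result and can be read on its own. The counter-example is given in section 4 and the lower bounds in section 5. Section 6 says what remains open.

## 1. The Gaussian distributions of a chain graph

Let $G$ be a chain graph on $V=\{1,\dots,n\}$, $n\ge2$. We write $u\to v$ for an arrow and $u-v$ for a line. A *path* follows lines in either direction and arrows in their own direction, and it is *undirected* if it uses only lines. The *chain components* are the connected components left when the arrows are removed. For a chain component $\tau$, the set $bd(\tau)$ consists of the vertices with an arrow into $\tau$. The set $an(S)$ consists of $S$ and all vertices with a path to $S$. The *moral graph* $G^m$ is obtained by making every $bd(\tau)$ complete and ignoring directions.

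The global Markov property states that $A\perp B\mid C$ whenever the disjoint sets $A,B,C$ are such that $C$ separates $A$ and $B$ in $(G_{an(A\cup B\cup C)})^m$. If $a,b\notin C$ are distinct vertices and this separation fails for $A=\{a\}$ and $B=\{b\}$, we call $(a,b,C)$ a *connected triple*.

Given a real symmetric $n\times n$ matrix $K$, define
$$
\Lambda_{uv}=\begin{cases}K_{uv}&\text{if }u=v\text{ or }u-v,\\0&\text{otherwise,}\end{cases}
\qquad
\Theta_{vu}=\begin{cases}-K_{uv}&\text{if }u\to v,\\0&\text{otherwise,}\end{cases}
\qquad L=\Lambda-\Theta .
$$
We call $K$ *admissible* for $G$ if $\Lambda$ is positive definite. Then every principal submatrix of $L$ is invertible, being block triangular with positive definite diagonal blocks. Let $P(G,K)$ be the distribution of
$$X=L^{-1}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Lambda).$$
Its concentration matrix is
$$Q=L^{\mathsf T}\Lambda^{-1}L=\Lambda-\Theta-\Theta^{\mathsf T}+\Theta^{\mathsf T}\Lambda^{-1}\Theta,\tag{1.1}$$
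and its density is the product over the chain components of
$$p(x_\tau\mid x_{bd(\tau)})=Z_\tau(x_{bd(\tau)})^{-1}\exp\Big\{-\tfrac12\sum_{v\in\tau}K_{vv}x_v^2-\sum K_{uv}x_ux_v\Big\}.$$
The last sum is over the lines in $\tau$ and the arrows into $\tau$. By theorem 4.1 of Frydenberg (1990), a positive density with this factorization has the global Markov property.

We call $K$ *universal* if, for every chain graph $G$ on $V$, it is admissible and $P(G,K)$ is faithful to $G$. We call $K$ *attractive* if its off-diagonal entries are negative and $K_{vv}>\sum_{u\ne v}|K_{uv}|$ for all $v$. An attractive matrix is admissible for every $G$.

**Lemma 1.1**
*For admissible $K$, the distribution $P(G,K)$ is faithful to $G$ if and only if $\operatorname{cov}(X_a,X_b\mid X_C)\ne0$ for every connected triple.*

*Proof.* Necessity is clear. Suppose that $C$ does not separate $A$ and $B$ in $(G_{an(A\cup B\cup C)})^m$. Take a shortest path from $A$ to $B$ in this graph that avoids $C$, and let $a,b$ be its ends. It avoids $C'=(A\cup B\cup C)\setminus\{a,b\}$, so $(a,b,C')$ is connected. But $A\perp B\mid C$ would imply $a\perp b\mid C'$. □

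*Example.* Let $K$ have $-1$ off the diagonal and a constant $d\ge n$ on it. For undirected $G$, the geometric series for the inverse of a principal submatrix of $\Lambda$ has non-negative terms. It shows that $P(G,K)$ is faithful.

Now let $G$ have the arrows
$$a\to m\to b,\qquad a\to c\leftarrow b,\qquad s\to c .$$
Given $X_a$, the variable $X_b$ has mean $X_a/d^2$. Given $(X_a,X_b)$, the variable $X_c$ has mean $(X_a+X_b)/d$. Both conditional variances equal $d^{-1}+d^{-3}$. Hence the two terms in $x_ax_b$ cancel in the logarithm of the density of $(X_a,X_b,X_c)$. So $a\perp b\mid c$ for every $d$, although $(a,b,\{c\})$ is connected. □

## 2. Conditional covariances and the moral graph

Fix $G$, an admissible $K$, a set $C$, and distinct vertices $a,b$ in $U=V\setminus C$. Put $S=\{a,b\}\cup C$, and define
$$Y=L_{UU}^{-1}\varepsilon_U,\qquad \eta=\varepsilon_C-L_{CU}Y .$$
Let $\Omega$ be the covariance matrix of $(Y,\eta)$, indexed by $U\cup C=V$. We also need the symmetric matrix
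$$
N=\begin{pmatrix}0&L_{UU}^{\mathsf T}&L_{CU}^{\mathsf T}\\ L_{UU}&-\Lambda_{UU}&-\Lambda_{UC}\\ L_{CU}&-\Lambda_{CU}&-\Lambda_{CC}\end{pmatrix}.\tag{2.1}
$$
Its three blocks are indexed by $U$, a second copy of $U$, and $C$. The matrix $N$ is linear in $K$. For $c\in C$, the entry $K_{cc}$ occurs in one diagonal position only. For $v\in U$, the coefficient matrix of $K_{vv}$ has rank two.

**Lemma 2.1**
*The matrix $N$ is invertible, and $\Gamma=N^{-1}$ satisfies*
$$\Gamma_{CC}=-\Omega_{CC}^{-1},\qquad \Gamma_{UC}=-\Omega_{UC}\Omega_{CC}^{-1},$$
$$\Gamma_{UU}=\Omega_{UU}-\Omega_{UC}\Omega_{CC}^{-1}\Omega_{CU}=\operatorname{cov}(X_U\mid X_C).$$

*Proof.* The last two block rows and columns of $N$ form $-\Lambda$, whose Schur complement is $Q_{UU}$ by (1.1). So $N$ is invertible, and $\Gamma_{UU}=Q_{UU}^{-1}$ is the conditional covariance matrix.

The matrix $M$ formed by the first two block rows and columns has inverse
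$$M^{-1}=\begin{pmatrix}\Omega_{UU}&L_{UU}^{-1}\\ L_{UU}^{-\mathsf T}&0\end{pmatrix},\qquad \Omega_{UU}=L_{UU}^{-1}\Lambda_{UU}L_{UU}^{-\mathsf T}.$$
Put $E=(L_{CU},\,-\Lambda_{CU})$. The definition of $\eta$ gives $\Lambda_{CC}+EM^{-1}E^{\mathsf T}=\Omega_{CC}$, so the Schur complement of $M$ is $-\Omega_{CC}$. The first block of $M^{-1}E^{\mathsf T}$ is
$$\Omega_{UU}L_{CU}^{\mathsf T}-L_{UU}^{-1}\Lambda_{UC}=-\Omega_{UC}.$$
Block inversion now gives the three formulas. □

The advantage of $\Omega$ over $\Gamma$ is that its entries allow almost no cancellation. To describe them, write $w\preceq u$ for $w,u\in U$ if $w=u$ or there is a path from $w$ to $u$ inside $U$. Say that $p\in U$ *feeds* $c\in C$ if there is a path
$$p\to v_0-v_1-\cdots-v_k=c,\qquad k\ge0,\quad v_0,\dots,v_{k-1}\in U.$$
For $i\in\{a,b\}$ let $src(i)=\{w:w\preceq i\}$. For $c\in C$ let
$$src(c)=\{w:w\preceq p\text{ for some }p\text{ that feeds }c\}.$$

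Define an undirected graph $H$ on $S$ by joining distinct $i$ and $j$ in either of two cases:

(H1) $src(i)\cap src(j)\neq\emptyset$;

(H2) $i,j\in C$, and they are joined in $G$ by an undirected path whose inner vertices lie in $U$.

**Lemma 2.2**
*Let $K$ be attractive, and let $i,j$ be adjacent in $H$. If $\Omega_{ij}=0$, then $i,j\in C$, and there is a vertex $p\in U$ such that $\Omega_{ij}$ becomes non-zero when $K_{pp}$ is increased by $1$.*

*Proof.* Write $\Lambda=D-W$, where $D$ is the diagonal of $K$. Both $W$ and $\Theta$ are non-negative, and
$$\Lambda_{UU}^{-1}=D_{UU}^{-1}\sum_{k\ge0}(W_{UU}D_{UU}^{-1})^k.\tag{2.2}$$
Put
$$J=\sum_{k\ge0}(\Lambda_{UU}^{-1}\Theta_{UU})^k,\qquad R=\Theta_{CU}+W_{CU}\Lambda_{UU}^{-1}\Theta_{UU}.$$
The sum defining $J$ is finite because $G$ is a chain graph. We have $Y=J\Lambda_{UU}^{-1}\varepsilon_U$.

The vector $\xi=\varepsilon_C-\Lambda_{CU}\Lambda_{UU}^{-1}\varepsilon_U$ is independent of $Y$. Substituting $\varepsilon_U=(\Lambda_{UU}-\Theta_{UU})Y$ gives $\eta=\xi+RY$. Hence
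$$\Omega_{UU}=J\Lambda_{UU}^{-1}J^{\mathsf T},\qquad \Omega_{UC}=\Omega_{UU}R^{\mathsf T},$$
and off the diagonal $\Omega_{CC}$ equals $\Omega^+-\Omega^-$, where
$$\Omega^+=R\,\Omega_{UU}R^{\mathsf T},\qquad \Omega^-=W_{CC}+W_{CU}\Lambda_{UU}^{-1}W_{UC}.$$
The entries of $R$, $\Omega_{UU}$, $\Omega_{UC}$, $\Omega^+$ and $\Omega^-$ are convergent power series in the numbers $1/K_{vv}$, $v\in U$, with non-negative coefficients.

By (2.2), an entry of $\Lambda_{UU}^{-1}$ is positive exactly when its two vertices are equal or joined by an undirected path in $U$. It follows that $R_{cp}>0$ exactly when $p$ feeds $c$, and that $\Omega^-_{ij}>0$ in case (H2). Also $J_{up}>0$ if $u=p$, or if some path in $U$ from $p$ to $u$ begins with an arrow.

If $w\preceq u$ and $w\preceq v$, cut the two paths at the ends of their initial undirected parts. This exhibits a positive term in $(J\Lambda_{UU}^{-1}J^{\mathsf T})_{uv}$. So in case (H1) we have $\Omega^+_{ij}>0$ if $i,j\in C$, and $\Omega_{ij}>0$ otherwise.

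Thus $\Omega_{ij}=0$ forces $i,j\in C$ and $\Omega^+_{ij}=\Omega^-_{ij}>0$. Choose $p,p'\in U$ with $R_{ip}\Omega_{pp'}R_{jp'}>0$. Every term of $J\Lambda_{UU}^{-1}J^{\mathsf T}$ begins with $\Lambda_{UU}^{-1}$, so by (2.2) every monomial of $\Omega_{pp'}$ contains $1/K_{pp}$. Increasing $K_{pp}$ therefore decreases $\Omega^+_{ij}$ strictly.

On the other hand, $\Omega^-_{ij}$ involves only vertices in the chain component of $i$. Since $p$ feeds $i$, it lies outside that component. So $\Omega^-_{ij}$ is unchanged. □

**Lemma 2.3**
*If $(a,b,C)$ is a connected triple, then $a$ and $b$ lie in the same component of $H$.*

*Proof.* Colour the vertices of $S$ by their components in $H$. We extend the colouring to $an(S)$ so that every edge of $(G_{an(S)})^m$ with both ends outside $C$ has ends of the same colour. This will prove the lemma.

Suppose that a chain component $\tau$ meets $C$. Cutting undirected paths at their vertices in $C$ and using (H2), we see that $\tau\cap C$ has a single colour. Moreover,

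(∗) every $p\in bd(\tau)\setminus C$ feeds a vertex of $\tau\cap C$.

To see this, follow an arrow from $p$ into $\tau$, and then follow lines until $C$ is first reached.

Call $w$ a *source* if it lies in some $src(i)$, and give it the colour of $i$. By (H1) this is unambiguous, and it agrees with the colours of $a$ and $b$.

Let $w\in an(S)\setminus C$ be any other vertex, and follow a path from $w$ until it first meets $S$. It ends in $C$, since otherwise $w\preceq a$ or $w\preceq b$. It contains no arrow, since the tail of its last arrow would feed its end. So the chain component $\tau$ of $w$ meets $C$, and we give $w$ the colour of $\tau\cap C$.

Now consider an edge of $(G_{an(S)})^m$ with ends $u,v\notin C$.

(i) Suppose that $u-v$. If either end lies in $src(i)$, so does the other. If neither is a source, both received the colour of the same set $\tau\cap C$.

(ii) Suppose that $u\to v$. If $v\in src(i)$, then $u\in src(i)$. If $v$ is not a source, apply (∗) to its chain component.

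(iii) Suppose that $u,v\in bd(\tau)$ with $\tau\subseteq an(S)$. If $\tau$ meets $C$, apply (∗). Otherwise $\tau$ has a single colour by (i), and $u,v$ have that colour by (ii). □

## 3. The factors of a symmetric determinant

In this section
$$N(x)=N_0+x_1N_1+\cdots+x_nN_n,$$
where the $N_v$ are arbitrary real symmetric matrices of a common size and $N_0$ is invertible. For $v\in V$ let $m_v$ be the rank of $N_v$, and put $m=\sum_{v\in V}m_v$.

Let $C\subseteq V$ be a set of indices with $m_c=1$, so that $N_c=\pm g_cg_c^{\mathsf T}$ for some vector $g_c$. Let $g_a,g_b$ be two further vectors, with labels $a,b\notin C$. For $i,j\in\{a,b\}\cup C$ put
$$F=\det N(x),\qquad \Gamma_{ij}(x)=g_i^{\mathsf T}N(x)^{-1}g_j,\qquad F_{ij}=F\,\Gamma_{ij}.$$

Call a polynomial $f(x)$ *reduced* if its degree in each $x_v$ is at most $m_v$. Every minor of $N(x)$ is reduced, and hence so are $F$ and the $F_{ij}$.

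Fix $r\ge2$, and let $q(z)=q_0+q_1z+\cdots+q_rz^r$ have indeterminate coefficients. Then $q(1),\dots,q(n)$ are pairwise non-proportional linear forms in $q_0,\dots,q_r$. For reduced $f$ define
$$\hat f=\Pi\cdot f\big(1/q(1),\dots,1/q(n)\big),\qquad \Pi=\prod_{v\in V}q(v)^{m_v}.$$
This is a polynomial in $q_0,\dots,q_r$ of degree at most $m$. Its homogeneous parts of degrees $m$ and $m-1$ are
$$f(0)\,\Pi\qquad\text{and}\qquad\sum_{v}\frac{\partial f}{\partial x_v}(0)\,\frac{\Pi}{q(v)}.\tag{3.1}$$

The *top form* of a non-zero polynomial is its non-zero homogeneous part of highest degree. The top form of a product is the product of the top forms. The top form of $\hat F$ is $F(0)\Pi$, which contains $q(c)$ exactly once for each $c\in C$. So, up to a constant, exactly one irreducible factor of $\hat F$ has a top form divisible by $q(c)$. We denote it by $\Phi_c$.

**Lemma 3.1**
*Let $i,j\in C$, and suppose that $\Phi_i$ and $\Phi_j$ are not proportional. Let $\{i,j\}\subseteq T\subseteq V$ with $|T|\le r$. Then $\Gamma_{ij}(x)=0$ for every $x$ that vanishes outside $T$ and has $F(x)\ne0$.*

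*Proof.* Write $\hat F=\Phi_i\Psi$. Up to non-zero constants, the top forms of $\Phi_i$ and $\Psi$ are
$$\prod_vq(v)^{k_v}\qquad\text{and}\qquad\prod_vq(v)^{m_v-k_v},$$
where $0\le k_v\le m_v$, $k_i=1$ and $k_j=0$.

Put $s=|T|$, and set $q_{s+1},\dots,q_r$ equal to zero. Each $q(v)$ remains a non-zero linear form, so this description of the top forms remains valid. As new linear coordinates take $y_t=q(t)$ for $t\in T$, together with $w=q_s$. By interpolation, for $v\notin T$,
$$q(v)=w\prod_{t\in T}(v-t)+\text{a linear form in }y_T,$$
and the coefficient of $w$ is non-zero. Consequently $\hat F$ has degree $\sum_{v\notin T}m_v$ in $w$, and its leading coefficient in $w$ is a non-zero constant times
$$F_T(y_T)=\prod_{t\in T}y_t^{m_t}\cdot F(x),\qquad x_t=1/y_t\ \ (t\in T),\quad x_v=0\ \ (v\notin T).$$
Here $F_T$ is a non-zero polynomial because $F(0)\ne0$.

The top forms show that $\Phi_i$ and $\Psi$ have degrees at least $\sum_{v\notin T}k_v$ and $\sum_{v\notin T}(m_v-k_v)$ in $w$. These bounds add up to the degree of $\hat F$ in $w$, so both are attained. The leading coefficient of $\Phi_i$ in $w$ therefore contains the monomial $\prod_{t\in T}y_t^{k_t}$, and so it involves $y_i$. Likewise, the leading coefficient of $\Psi$ involves $y_j$.

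The product of these two coefficients is a constant multiple of $F_T$, which has degree at most one in each of $y_i$ and $y_j$. So the first coefficient is free of $y_j$, and the second is free of $y_i$.

Consider points $x$ that vanish outside $T$, have all coordinates in $T$ non-zero, and satisfy $F(x)\neq0$. On this set $\log|F|$ is the sum of a function free of $x_j$ and a function free of $x_i$. Hence
$$0=\frac{\partial^2\log|F|}{\partial x_i\,\partial x_j}=-\operatorname{tr}(N^{-1}N_iN^{-1}N_j)=\pm\Gamma_{ij}^2 .$$
The assertion at the remaining points follows by continuity. □

This gives the main result of the section. The vanishing of a single entry of the inverse along our family forces a whole block of entries to vanish.

**Theorem 3.2**
*If $\hat F_{ab}$ is the zero polynomial, then $C$ is the disjoint union of two possibly empty sets $C_a$ and $C_b$ such that*

(*i*) *$\Gamma_{ij}(0)=0$ for all $i\in\{a\}\cup C_a$ and $j\in\{b\}\cup C_b$;*

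(*ii*) *$\Gamma_{ij}(x)=0$ for all $i\in C_a$ and $j\in C_b$, whenever $F(x)\ne0$ and $x$ has at most $r-2$ non-zero coordinates.*

*Proof.* By the Cauchy–Binet formula and Jacobi's formula for the minors of an inverse,
$$F'=F\,(\Gamma_{aa}\Gamma_{bb}-\Gamma_{ab}^2)$$
is a linear combination of minors of $N(x)$. So it is a reduced polynomial, and
$$\hat F_{aa}\hat F_{bb}-\hat F_{ab}^2=\hat F\,\hat F'.$$
Since $\hat F_{ab}=0$, each $\Phi_c$ divides $\hat F_{aa}$ or $\hat F_{bb}$. Let $C_b$ consist of those $c$ for which $\Phi_c$ divides $\hat F_{aa}$, and put $C_a=C\setminus C_b$.

For $i\in C_a$ and $j\in C_b$, the factors $\Phi_i$ and $\Phi_j$ are not proportional. Lemma 3.1 gives (ii), and hence also (i) for these pairs.

Next let $c\in C_b$, and consider the reduced polynomial
$$f=F_{aa}-\Gamma_{aa}(0)F=F\cdot\{\Gamma_{aa}(x)-\Gamma_{aa}(0)\}.$$
Then $\Phi_c$ divides $\hat f$, while
$$f(0)=0,\qquad \frac{\partial f}{\partial x_c}(0)=\pm F(0)\,\Gamma_{ac}(0)^2 .$$
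Suppose that $\Gamma_{ac}(0)\ne0$. In the sum in (3.1), the term $v=c$ is then not divisible by $q(c)$, and all other terms are. So this sum is the top form of $\hat f$, and it is not divisible by $q(c)$. This is impossible for a multiple of $\Phi_c$. Hence $\Gamma_{ac}(0)=0$.

The same argument with $F_{bb}$ gives $\Gamma_{bc}(0)=0$ for $c\in C_a$. Finally, the first expression in (3.1), applied to $F_{ab}$, gives $\Gamma_{ab}(0)=0$. □

When all the ranks are one, we obtain a test set of polynomial size that does not depend on the matrices.

**Corollary 3.3**
*Suppose that $N_0$ is symmetric and invertible, and that $N_1,\dots,N_n$ are symmetric of rank one. If $g_a^{\mathsf T}\operatorname{adj}(N(x))\,g_b$ is not the zero polynomial, then it is non-zero at one of the points*
$$x_v=1/(q_0+q_1v+q_2v^2),\qquad q_0,q_1,q_2\in\{1,\dots,n+1\}.$$

*Proof.* Take $C=V$ and $r=2$. If $F_{ab}$ vanishes at all these points, then $\hat F_{ab}=0$, since its degree is at most $n$. Each term in the geometric series for $\Gamma_{ab}(x)$ around $x=0$ contains a product
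$$\Gamma_{ac_1}(0)\,\Gamma_{c_1c_2}(0)\cdots\Gamma_{c_kb}(0),\qquad k\ge0.$$
By theorem 3.2(i), one of the factors is zero. So $F_{ab}=0$. □

*Example.* The quadratic polynomials in the corollary cannot be replaced by linear ones. Let $\Gamma^0$ be the symmetric matrix on $\{a,b,1,2,3,4\}$ with
$$\Gamma^0_{aa}=\Gamma^0_{bb}=\Gamma^0_{a1}=\Gamma^0_{a4}=\Gamma^0_{b2}=\Gamma^0_{b3}=\Gamma^0_{34}=1,\qquad \Gamma^0_{12}=-1,\quad\Gamma^0_{13}=2,\quad\Gamma^0_{24}=-2,$$
and zeros elsewhere. Its determinant is $9$. Put $N(x)=(\Gamma^0)^{-1}-\operatorname{diag}(0,0,x_1,\dots,x_4)$, $C=\{1,2,3,4\}$ and $y_v=1/x_v$. Then
$$(N(x)^{-1})_{ab}=\frac{y_1y_2-2y_1y_3+2y_2y_4-y_3y_4}{\det(\operatorname{diag}(y)-\Gamma^0_{CC})}.$$
The numerator vanishes whenever $y_v=q_0+q_1v$. □

## 4. The general counter-example

We apply section 3 with $r=3$. Given $G$, an attractive $K$ and a triple $(a,b,C)$, let $N(x)$ be the matrix (2.1) formed from $K+\operatorname{diag}(x)$. Then $m_v=1$ on $C$ and $m_v=2$ on $U$, so $m\le 2n$. We take $g_a$, $g_b$ and the $g_c$ to be the corresponding coordinate vectors, with $a$ and $b$ in the first block. Thus $\Gamma_{ij}$ has the same meaning as in lemma 2.1, and $F_{ab}$ is a cofactor of $N(x)$.

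**Proposition 4.1**
*If $K$ is attractive and $(a,b,C)$ is a connected triple, then $\hat F_{ab}$ is a non-zero polynomial in $q_0,q_1,q_2,q_3$.*

*Proof.* Suppose not, and take $C_a,C_b$ from theorem 3.2. We show that $H$ has no edge between $\{a\}\cup C_a$ and $\{b\}\cup C_b$, which contradicts lemma 2.3.

By part (ii) of the theorem, $\Gamma_{CC}$ is block diagonal with respect to $C_a,C_b$. This holds at $K$, and also after any one diagonal entry of $K$ has been increased by $1$. By lemma 2.1 the same is true of $\Omega_{CC}=-\Gamma_{CC}^{-1}$. Lemma 2.2 therefore excludes edges between $C_a$ and $C_b$.

At $K$ itself, part (i) shows that the row $\Gamma_{aC}$ vanishes on $C_b$. Hence so does $\Omega_{aC}=-\Gamma_{aC}\Omega_{CC}$. Likewise $\Omega_{bC}$ vanishes on $C_a$. It follows that
$$\Omega_{ab}=\Gamma_{ab}+\Omega_{aC}\Omega_{CC}^{-1}\Omega_{Cb}=0 .$$
Lemma 2.2 excludes the remaining edges. □

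With only four indeterminates left, the classical Kronecker substitution produces numbers of polynomial length. Write $\rho_{ab\cdot C}$ for the partial correlation of $X_a$ and $X_b$ given $X_C$. For a cubic $q$ with positive coefficients, let $K[q]$ be the attractive matrix with
$$K[q]_{uv}=-1\quad(u\ne v),\qquad K[q]_{vv}=n+\frac1{q(v)} .$$

**Theorem 4.2** (*The general counter-example*)
*Put $h=(2n)^{9n}$, $\ell=2n+1$ and*
$$q^*(z)=h+h^{\ell}z+h^{\ell^2}z^2+h^{\ell^3}z^3 .$$

(*i*) *The matrix $K^*=K[q^*]$ is universal: $P(G,K^*)$ is faithful to $G$ for every chain graph $G$ on $V$. Its entries are ratios of integers with $O(n^4\log n)$ digits, and every connected triple has*
$$|\rho_{ab\cdot C}|\ge(4n\,q^*(n))^{-2n}=\exp\{-O(n^5\log n)\}.$$

(*ii*) *For every $G$ and every connected triple, at least one of the $(2n+1)^4$ cubics $q$ with coefficients in $\{1,\dots,2n+1\}$ gives $|\rho_{ab\cdot C}|\ge(40n^5)^{-2n}$ under $P(G,K[q])$.*

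*Proof.* Fix $G$ and a connected triple. Apply proposition 4.1 to the matrix with $n$ on the diagonal and $-1$ elsewhere. The polynomials $F_{ij}$ and $\hat F_{ij}$ then have integer coefficients.

Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. The matrix $N(x)$ has at most $2n$ rows, and in each row the norms of the entries add up to at most $4n$. So every minor has norm at most $(4n)^{2n}$. Each linear form $q(v)$ has norm at most $4n^3$. Thus $\hat F_{ab}$ is a non-zero polynomial of degree at most $2n$ with
$$\|\hat F_{ab}\|\le(4n)^{2n}(4n^3)^{2n}=(2n)^{8n}<h .$$

Substitute $q_k=t^{\ell^k}$ for $k=0,1,2,3$. All exponents in $\hat F_{ab}$ are less than $\ell$, so different monomials become different powers of $t$. We obtain a non-zero integer polynomial in $t$ whose coefficients are less than $h$ in absolute value. A positive integer root would divide its lowest non-zero coefficient. Hence $h$ is not a root, and $\hat F_{ab}(q^*)\ne0$. Universality follows from lemmas 2.1 and 1.1. The number of digits is $O(\ell^3\log h)=O(n^4\log n)$.

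Now let $q$ be any cubic with positive integer coefficients and $\hat F_{ab}(q)\ne0$. Under $P(G,K[q])$,
$$\rho_{ab\cdot C}^2=\frac{\hat F_{ab}(q)^2}{\hat F_{aa}(q)\,\hat F_{bb}(q)} .$$
The numerator is a positive integer. Each factor in the denominator has absolute value at most $(4n)^{2n}q(n)^{2n}$. So $|\rho_{ab\cdot C}|\ge(4n\,q(n))^{-2n}$, which completes (i).

For (ii), a non-zero polynomial of degree at most $2n$ cannot vanish on all of $\{1,\dots,2n+1\}^4$. On this set $q(n)\le10n^4$. □

The covariance matrix of $P(G,K^*)$ is rational, and by (1.1) it can be computed in deterministic polynomial time. For directed acyclic graphs $\Omega^-=0$ in the proof of lemma 2.2, so no diagonal entry needs to be increased. Quadratic polynomials then suffice, and the same argument gives $O(n^3\log n)$ digits.

The matrix $K^*$ also turns any given rational parameter value, with arbitrary signs, into a faithful one nearby.

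**Corollary 4.3**
*Given a chain graph $G$, a rational admissible $K$ and a rational $\delta>0$, one can compute in deterministic polynomial time a rational admissible $K'$ such that $|K'_{uv}-K_{uv}|<\delta$ for all $u,v$, and $P(G,K')$ is faithful to $G$.*

*Proof.* Let $d$ be a common denominator of the entries of $K$ and $K^*$, and let the integer $\kappa$ bound their absolute values. Let $z$ be the least integer exceeding both $\kappa/\delta$ and $(2nd\kappa)^{2n}$. The matrix $K'=K+K^*/z$ is admissible and within $\delta$ of $K$.

For a connected triple, form (2.1) from $d(tK+K^*)$. Its $(a,b)$ cofactor is an integer polynomial in $t$. The constant term is non-zero by theorem 4.2, and has absolute value at most $(2nd\kappa)^{2n}$. So $z$ is not a root. Since $d(zK+K^*)$ is a multiple of $K'$, lemmas 2.1 and 1.1 apply. □

The construction also covers hidden and selection variables.

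**Corollary 4.4**
*For every ancestral graph, the rational covariance matrix of a regular Gaussian distribution whose conditional independencies are exactly the m-separations can be computed in deterministic polynomial time.*

*Proof.* Replace each bidirected edge by a new common parent and each undirected edge by a new common child. Richardson & Spirtes (2002, section 6) show that the result is a directed acyclic graph $G$, and that m-separation given $C$ is equivalent to d-separation in $G$ given $C$ and the new children. In a directed acyclic graph, d-separation agrees with the criterion of section 1 (Lauritzen *et al.*, 1990). Take the conditional covariance matrix of the original variables given the new children under $P(G,K^*)$, with $K^*$ of the appropriate size. □

## 5. Lower bounds

For undirected graphs, a matrix with two different entries is enough. For chain graphs the number of entries must grow with $n$. If the edge weights are those of $K^*$, its $n$ different diagonal entries are all needed.

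**Proposition 5.1**
*Let $n\ge4$, and let $K$ be universal.*

(*i*) *$K$ has at least $(n-2)^{1/3}$ different entries.*

(*ii*) *If all off-diagonal entries equal $-1$, then the diagonal entries are pairwise different.*

(*iii*) *If in addition all diagonal entries are at least $n$, then some chain graph has a connected triple with $|\rho_{ab\cdot C}|\le2^{2-n}$.*

*Proof.* Fix $a\neq b$, and put $\beta_v=K_{av}K_{bv}/K_{vv}$ for $v\ne a,b$. Let $C$ and $M$ be disjoint subsets of $V\setminus\{a,b\}$, not both empty. Consider the chain graph whose only edges are
$$a-v-b\quad(v\in M),\qquad a\to c\leftarrow b\quad(c\in C).$$
The triple $(a,b,C)$ is connected. By (1.1), the concentration matrix $P$ of $(X_a,X_b)$ given $X_C$ satisfies
$$P_{ab}=\sum_{c\in C}\beta_c-\sum_{v\in M}\beta_v,\qquad P_{aa}\ge K_{aa}-\sum_{v\in M}K_{av}^2/K_{vv},$$
and similarly for $P_{bb}$. Universality requires $P_{ab}\ne0$. Hence the $2^{n-2}$ subset sums of the $\beta_v$ are all different.

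In particular, the $\beta_v$ are different. Each is determined by three entries of $K$, which gives (i). As $a$ and $b$ were arbitrary, we also get (ii).

Under the assumptions of (iii), all the subset sums lie in $[0,1]$. Two of them therefore differ by at most $1/(2^{n-2}-1)\le2^{3-n}$. Remove their common terms to obtain $C$ and $M$. Since $P_{aa},P_{bb}\ge n-1\ge3$, the bound follows. □

The next result, a routine reduction, shows why guessing parameters and checking them is not an efficient general substitute for theorem 4.2, unless P = NP.

**Proposition 5.2**
*Given $G$ and a rational admissible $K$, it is coNP-complete to decide whether $P(G,K)$ is faithful to $G$.*

*Proof.* By lemma 1.1, a failure is witnessed by one triple, so the problem is in coNP.

Let $s_1,\dots,s_k$ and $t$ be positive integers. Deciding whether some subset of the $s_i$ has sum $t$ is NP-complete (Karp, 1972). Put $\sigma=t+\sum s_i$ and $\delta=1/(4\sigma)$. Let $G$ be the undirected graph on $\{a,b,1,\dots,k\}$ with lines $a-b$ and $a-i-b$ for all $i$. Let $K$ have unit diagonal and
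$$K_{ai}=-\delta s_i,\qquad K_{bi}=-\delta,\qquad K_{ab}=\delta^2t,$$
with zeros on the non-edges. This matrix is strictly diagonally dominant, and hence admissible.

If $C$ contains both $a$ and $b$, all remaining pairs are separated. If it contains exactly one of them, the remaining graph is a star with non-zero weights, and no conditional covariance vanishes.

Suppose that $C$ contains neither, and put $M=\{1,\dots,k\}\setminus C$. The concentration matrix $P$ of $(X_a,X_b)$ given $X_C$ has
$$P_{aa},P_{bb}\ge\frac{15}{16},\qquad P_{ab}=\delta^2\Big(t-\sum_{i\in M}s_i\Big),\qquad |P_{ab}|\le\frac1{16\sigma}.$$
For $i\in M$, the variable $X_i$ is $\delta(s_iX_a+X_b)$ plus independent noise. Its conditional covariances with $X_a$ and $X_b$ are positive multiples of $s_iP_{bb}-P_{ab}$ and $P_{aa}-s_iP_{ab}$. Both are positive, and hence so is its conditional covariance with every other $X_j$, $j\in M$.

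So faithfulness fails exactly when $P_{ab}=0$ for some $M$, that is, when some subset has sum $t$. □

## 6. Discussion

The proof does not use the earlier completeness theorems, so it also gives a self-contained proof of Frydenberg's conjecture. Two different mechanisms are at work. Positivity prevents cancellation along the parts of a connection that lie between conditioning vertices. Symmetry prevents it when those parts are joined, because the diagonal parameter of a conditioning vertex enters (2.1) with rank one.

The exponents are probably not the best possible. For universal matrices with off-diagonal entries $-1$ and diagonal entries at least $n$, the best attainable value of the smallest non-zero partial correlation lies between $\exp\{-O(n^5\log n)\}$ and $2^{2-n}$ in absolute value. Theorem 4.2(ii) uses entries with $O(\log n)$ digits, but needs a list of matrices. We do not know whether a single universal matrix can have such short entries.

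We have not settled the Bernoulli case. There, the normalizing factor of a chain component can take exponentially many values as the parents vary, and we have no determinant to put in place of (2.1). Faithful binary distributions exist by Peña (2009), but we do not know how to find rational parameters for one in deterministic polynomial time for every chain graph.
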